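# A nonmonotone global Barzilai–Borwein method for semialgebraic optimization and a descent inequality without Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonmonotone line searches help gradient methods in narrow valleys, but their analysis usually rests on a Lipschitz constant of the gradient, which grows as the valley narrows. We prove a descent inequality that contains no such constant. Let $f$ be locally Lipschitz and semialgebraic, and let every subgradient step satisfy the Armijo condition up to a tolerance $\nu$. Then any number of steps together satisfy a sufficient decrease condition up to $C\nu$. The constant $C$ is not explicit, but it depends only on the dimension, the Armijo parameter, and the number and degrees of the polynomials describing $f$. We apply this to a global Barzilai–Borwein method modified by a tolerance. If $f$ is also bounded below and has bounded subgradients on a slightly enlarged level set, the method reaches an $(O(r),O(\varepsilon))$ Goldstein stationary point in $O(r^{-1}\varepsilon^{-3})$ iterations. For Lipschitz $f$, the same holds for the subgradient method with a suitable constant stepsize. The exponents depend neither on the dimension nor on $f$.

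**KEYWORDS** Unconstrained optimization; Barzilai–Borwein gradient method; nonmonotone line search; semialgebraic function; worst-case complexity

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is locally Lipschitz and semialgebraic. This class contains polynomials, exact penalty functions of polynomial programs, eigenvalue functions of symmetric polynomial matrices, and least-squares losses of ReLU networks. We study iterations of the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k>0,\quad g_k\in\partial f(x_k). \tag{2}$$

Barzilai and Borwein (BB) [1] obtained an effective stepsize for (2) from a secant condition. Raydan's global BB (GBB) method [2] combines it with the line search of Grippo et al. [3], which compares a trial value with the largest of the last $M+1$ function values. The amount of nonmonotonicity matters on ill-conditioned problems. Plagianakos et al. [4] adjusted $M$ through local estimates of the Lipschitz constant $L$ of the gradient. Nosratipour, Solaymani Fard and Hashemi Borzabadi [5] argued that these estimates mislead in a narrow curved valley, and they used the gradient norm instead. Their convergence analysis, however, still depends on $L$. This raises the question of whether $L$ can be removed from the theory as well.

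Some change in the line search is natural. Asl and Overton [6] showed that the monotone Armijo–Wolfe search can stall in a V-shaped valley. The nonsmooth analysis of the max-type search in [7] concerns upper-$C^2$ functions, which have no such valleys. A familiar relaxation is

$$f_{k+1}\le f_k-\delta\alpha_k\|g_k\|^2+\nu,\qquad \delta\in(0,1],\quad \nu\ge0. \tag{3}$$

Summing (3) over $N$ steps costs $N\nu$. Tolerances are therefore usually taken summable, as in [8], or are offset by regularity of the gradient [9] or by convexity [10,11].

Less is known about (2) without these properties. For weakly convex functions, Davis and Drusvyatskiy [12] proved an $O(\varepsilon^{-4})$ complexity bound. For semialgebraic functions, asymptotic convergence and stability were established in [13,14]. Lai and Song [15] brought Lipschitz stratifications into the subject and proved that bounded iterates converge for stepsizes of order $1/k$. The closest work to ours is that of Chzhen and Schechtman [16], who used these stratifications to obtain the first rates. They need $O(\varepsilon^{-(3R+8)})$ iterations to make the gradient along a nearby stratum of order $\varepsilon$. Here $R+1$ is the number of distinct dimensions of the strata, and $R$ can equal $n$.

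Our main result is that the tolerances in (3) do not accumulate. If (2) and (3) hold for $a\le k<b$, then

$$f_b\le f_a-\frac{\max_{a\le k,l\le b}\|x_k-x_l\|^2}{C\sum_{k=a}^{b-1}\alpha_k}+C\nu. \tag{4}$$

The constant $C$ is independent of the number of steps, the stepsizes, the location of the iterates and the coefficients in the description of $f$. For example, for fixed $n$ and $\delta$, one constant serves all polynomials of a given degree.

From (4) we derive $O(r^{-1}\varepsilon^{-3})$ bounds for Goldstein stationarity [17], assuming that $f$ is bounded below and its subgradients are bounded where the method runs. They apply to a GBB method with a tolerance and to the plain subgradient method. The same order is known, up to a logarithm, for the randomized method of Zhang et al. [18], and Kong and Lewis [19] gave a deterministic variant with a weaker bound. Those methods build each direction from many subgradients. The point here is that the single direction $-g_k$ suffices. Unlike the constant in [18], ours is allowed to depend on $n$.

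Section 2 motivates and states the algorithm. Section 3 proves (4) and derives convergence and complexity results. Section 4 gives examples that limit possible improvements, and Section 5 concludes.

**Notation.** The norm is Euclidean, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. A point $x$ is *$(r,\varepsilon)$-stationary* if some convex combination of subgradients, taken within distance $r$ of $x$, has norm at most $\varepsilon$. A set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. We write $\operatorname{Lip}X$ for the Lipschitz constant of a map $X$.

## 2. A GBB gradient method with a tolerance

We first show by an example what is gained by removing $L$.

**Example (a sharpened Rosenbrock valley).** For $0\le\mu\le1$, let

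$$f_\mu(x,y)=\sqrt{100(y-x^2)^2+\mu^2}+(1-x)^2.$$

The curvature across the floor $y=x^2$ is of order $1/\mu$, so bounds involving $L$ become void as $\mu\to0$. On the other hand, the complexity of the graph is bounded independently of $\mu$. So are the subgradients on $\{f_\mu\le c\}$ for each fixed $c$. Our bounds are therefore uniform over the whole family, including the nonsmooth function $f_0$.

The algorithm keeps a list of function values and takes the reference value $\hat f_k$ to be the largest recent entry. A stepsize $\alpha$ is accepted if

$$f(x_k-\alpha g_k)\le\max\{\hat f_k-\nu,\ f_k+\nu\}-\delta\alpha\|g_k\|^2. \tag{5}$$

A new value enters the list only if it improves on the reference by $\nu$. The algorithm stops when the stepsizes taken since the last entry add up to $\tau$.

**Algorithm 1: GBB algorithm with a tolerance**

*Input:* $x_0\in\mathbb R^n$; $\delta,\rho\in(0,1)$; $0<\lambda_{\min}\le\lambda_{\max}$; an integer $M\ge0$; $\nu,\tau>0$.

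1. Start the list with $f_0$. Set $k=a=0$.
2. Choose $g_k\in\partial f(x_k)$, $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and $M_k\in\{0,\dots,M\}$.
3. Let $\hat f_k$ be the largest of the last $M_k+1$ entries, or of all entries if there are fewer.
4. Let $\alpha_k$ be the first of $\lambda_k,\rho\lambda_k,\rho^2\lambda_k,\dots$ that satisfies (5). Set $x_{k+1}=x_k-\alpha_kg_k$.
5. If $f_{k+1}\le\hat f_k-\nu$, append $f_{k+1}$ to the list and set $a=k+1$. Otherwise, if $\sum_{j=a}^k\alpha_j\ge\tau$, stop and return $x_a$.
6. Increase $k$ by one and go to step 2.

The intended $\lambda_k$ is the BB quotient $\|s_{k-1}\|^2/s_{k-1}^T(g_k-g_{k-1})$, projected onto $[\lambda_{\min},\lambda_{\max}]$, whenever its denominator is positive. The memory $M_k$ may follow the rule of [5]. The analysis covers every choice allowed in step 2.

Step 4 terminates because $\nu>0$ and $f$ is continuous. With $\nu=0$, every value would be stored and (5) would be the line search of [5].

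## 3. Convergence analysis

We use the following assumptions. The descent inequality needs only the first.

**(H1)** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and its graph has complexity at most $D$.

**(H2)** The gap $\Delta=f_0-\inf f$ is finite.

**Theorem 3.1:** *There is a constant $C=C(n,D,\delta)$ with the following property. If* (H1) *holds, $a<b$, and* (2) *and* (3) *hold for $a\le k<b$, then* (4) *holds.*

The proof has two parts. Lemma 3.2 shows that iterates confined to a thin band of function values move slowly. Lemmas 3.3–3.5 then turn a rise much larger than $\nu$ into $n+1$ linearly independent vectors in $\mathbb R^n$.

### 3.1. Two facts from semialgebraic geometry

For all $m$ and $D'$ there is a constant $C_0\ge1$ for which the following statements hold.

**Fact A (uniform Lipschitz stratification).** *Let $Y\subset\mathbb R^m$ be a closed cube centred at the origin. Let up to three subsets of $Y$ of complexity at most $D'$ be given. Then there are closed sets $\emptyset\ne Z_0\subseteq\dots\subseteq Z_m=Y$ of complexity at most $C_0$ with these properties.*

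1. *$Z_0$ has at most $C_0$ points, and each $Z_j\setminus Z_{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The points of $Z_0$ and the components of these manifolds are called strata.*
2. *Each given subset is a union of strata.*
3. *Let $j\ge1$ and $z\in Z_j\setminus Z_{j-1}$, and let $v$ be tangent to the stratum at $z$. Then there is a vector field $V$ on $Y$, everywhere tangent to the strata, such that*
$$V(z)=v,\qquad \operatorname{Lip}V\le C_0\|v\|/\operatorname{dist}(z,Z_{j-1}).$$

Lipschitz stratifications are due to Mostowski [20] and Parusiński [21]. Property 3 is their extension property, applied to the field that equals $0$ on $Z_{j-1}$ and $v$ at $z$. Nguyen and Valette [22] proved that the constants can be chosen uniformly in families; see also [23]. This gives the form above, because sets of bounded complexity make up finitely many semialgebraic families and the statement is invariant under dilations. Adding a point to the given subsets ensures $Z_0\neq\emptyset$.

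**Fact B** [24, Chapter 4]. *A set of complexity at most $D'$ in a ball of radius $R$ in $\mathbb R^m$ has at most $C_0$ components. Any two points of one component are joined in it by a piecewise $C^1$ curve of length at most $C_0R$.*

We also use an immediate consequence of the definition of $\partial f$. Let $X$ and $\xi$ be continuous on an open set, with $\nabla f(x)^TX(x)=\xi(x)$ wherever $f$ is differentiable. Then, throughout that set,

$$g^TX(x)=\xi(x)\quad\text{for all }g\in\partial f(x). \tag{6}$$

### 3.2. The descent inequality

In this subsection we assume (H1). We fix a finite sequence satisfying (2) and an open ball $B$ containing it. Unless stated otherwise, constants depend only on $n$, $D$ and $\delta$.

For an interval of indices $I=[a,b]$, the symbol $\sum_I$ denotes summation over $a\le k<b$. We put

$$A(I)=\sum_I\alpha_k,\qquad s(I)=x_b-x_a,\qquad d(I)=\operatorname{diam}\{x_a,\dots,x_b\}.$$

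For $a<b$, the vector $\bar g(I)=-s(I)/A(I)$ is a convex combination of $g_a,\dots,g_{b-1}$.

The first lemma does not use (3). Its summation over scales is modelled on Young integration [25], and estimates of the type (9) go back to [21].

**Lemma 3.2:** *Let $c\in\mathbb R$, $e_k=\alpha_k|f_k-c|+\|s_k\|^2$ and $e(I)=\sum_Ie_k$. There is a constant $c_1=c_1(n,D)$ such that, for every interval $I$, every $m\in I$ and every Lipschitz map $X:B\to\mathbb R^n$,*

$$d(I)^2\le c_1e(I),\qquad \Big|\sum_I\alpha_kg_k^T\big(X(x_k)-X(x_m)\big)\Big|\le c_1(\operatorname{Lip}X)\,e(I).$$

***Proof:*** For $I=[a,b]$, define

$$W(I)=\sup_{\operatorname{Lip}X\le1}\Big|\sum_Is_k^T\big(X(x_k)-X(x_a)\big)\Big|.$$

Taking $X(x)=x$ and expanding the square gives

$$\|s(I)\|^2\le2W(I)+e(I). \tag{7}$$

It suffices to bound $W(I)$ by a constant times $e(I)$. The first claim then follows from (7) on subintervals. The second follows because replacing $x_a$ by $x_m$ changes the sum by at most $(\operatorname{Lip}X)\,d(I)^2$.

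Note that $W$ vanishes on a single step. If $I$ is cut into consecutive intervals $I_1,\dots,I_p$, then changing the base point in each of them gives

$$W(I)\le\sum_{i=1}^pW(I_i)+(p-1)\,d(I)^2. \tag{8}$$

*The stratification.* Choose $\theta>0$ so that $\theta f$ is 1-Lipschitz on $\bar B$. The map $z(x)=(x,\theta(f(x)-c))$ is then 2-Lipschitz. Apply Fact A in a large cube of $\mathbb R^{n+1}$ to the graph $z(\bar B)$ and the hyperplane $\mathbb R^n\times\{0\}$. The graph has dimension $n$, so it lies in $Z_n$.

Let $V=(P,Q)$, with $Q$ scalar, be tangent to the strata and satisfy $\operatorname{Lip}V\le\kappa$. Put $X=P\circ z$. Tangency to the graph and (6) give $\theta g^TX(x)=Q(z(x))$ for $g\in\partial f(x)$. Tangency to the hyperplane gives $Q=0$ there. Hence

$$\operatorname{Lip}X\le2\kappa,\qquad |g_k^TX(x_k)|\le\kappa|f_k-c|. \tag{9}$$

Write $z_k=z(x_k)$ and $\sigma_j(k)=\operatorname{dist}(z_k,Z_j)$. For $R>0$ let

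$$\omega_k(R)=\sum_t\min\{R/t,\ t/R\},$$

where $t$ runs over the nonzero numbers among $\|s_k\|,\sigma_0(k),\dots,\sigma_{n-1}(k)$. Summing geometric series, we get

$$\sum_{i\in\mathbb Z}\omega_k(2^i)\le4(n+1). \tag{10}$$

*The induction.* Let $R_0$ be a power of two smaller than every nonzero $\|s_k\|$. Define

$$w_k(R_0)=1,\qquad w_k(R)=\big(1+2c_*\omega_k(R)\big)\,w_k(R/2)\quad\text{for }R=2R_0,4R_0,\dots,$$

with a constant $c_*$ fixed below. We claim that

$$W(I)+e(I)\le\sum_Iw_k(R)\,e_k\quad\text{whenever }d(I)\le R. \tag{11}$$

By (10), all weights are at most $\exp(8(n+1)c_*)$, so (11) proves the lemma.

For $R=R_0$ we have $W(I)=0$. Now assume (11) for $R/2$, write $w_k=w_k(R/2)\ge1$, and let $d(I)\le R$.

Cut $I$ from the left into pieces, each ending at the first iterate whose distance from the start of the piece is at least $R/4$. This gives $p\ge0$ complete pieces and a remainder. The remainder has diameter at most $R/2$, and so does each complete piece without its last step. For every complete piece $J$, (8) and the induction hypothesis give

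$$W(I)+e(I)\le\sum_Iw_ke_k+2pR^2,\qquad W(J)+e(J)\le\sum_Jw_ke_k+R^2. \tag{12}$$

It therefore remains to prove that each complete piece $J=[a,b]$ satisfies

$$R^2\le c_*\sum_J\omega_k(R)\,w_ke_k. \tag{13}$$

Let $K\ge16$ be a constant, fixed in Case 3.

*Case 1: some step of $J$ has $\|s_k\|\ge R/K$.* Since also $\|s_k\|\le R$, we have $\omega_k(R)\ge1/K$. Moreover $e_k\ge R^2/K^2$. Thus (13) holds if $c_*\ge K^3$.

*Case 2: all steps of $J$ are shorter than $R/K$, and $8R/K\le\sigma_j(m)\le KR$ for some $j$ and some $m\in J$.* One endpoint of $J$ is at distance at least $R/8$ from $x_m$. Follow the indices from $m$ towards that endpoint until the distance from $x_m$ first reaches $R/K$. This gives an interval $J'\subseteq J$ with $\|s(J')\|\ge R/K$, all of whose iterates lie within $2R/K$ of $x_m$.

On $J'$ we have $4R/K\le\sigma_j(k)\le2KR$, so $\omega_k(R)\ge1/(2K)$. Also $d(J')\le R/2$. By (7) and the induction hypothesis,

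$$R^2/K^2\le2\sum_{J'}w_ke_k\le4K\sum_{J'}\omega_k(R)\,w_ke_k.$$

Thus (13) holds if $c_*\ge4K^3$.

*Case 3: neither of the above.* The points $z_k$, $k\in J$, are within $2R$ of each other. Hence, for each $j$, either $\sigma_j<8R/K$ throughout $J$ or $\sigma_j>KR$ throughout $J$. Let $j\le n$ be the least index of the first kind. Choose $z_k'\in Z_j$ with $\|z_k'-z_k\|<8R/K$. Let $S$ be the part of $Z_j$ in the open ball of radius $4R$ about $z_a'$. It contains every $z_k'$.

If $j\ge1$, then $\sigma:=\operatorname{dist}(z_a',Z_{j-1})\ge KR/2$, so $S$ is a $j$-dimensional manifold. Let $T$ be its tangent space at $z_a'$. By property 3 of Fact A, every unit vector of $T$ lies within $8C_0/K$ of every tangent space of $S$. These spaces have the same dimension, so every unit tangent vector of $S$ also lies within $8C_0/K$ of $T$. If $j=0$, then $S$ is finite and we put $T=\{0\}$.

In both cases, Fact B shows that the projection of $S$ onto $T^\perp$ is a union of boundedly many sets of diameter $O(R/K)$. Consecutive points $z_k'$ differ by at most $18R/K$. Discarding the part of this chain between two visits to the same set, we see that the projection of $z_b'-z_a'$ onto $T^\perp$ has norm $O(R/K)$. Let $v$ be the projection of $z_b'-z_a'$ onto $T$. Then

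$$\|v\|\le3R,\qquad\|v-(z_b-z_a)\|\le c_2R/K,$$

where $c_2$ does not depend on $K$. We now fix $K=\max\{8(c_2+8),768C_0\}$. Since $\|z_b-z_a\|\ge R/4$, we have $v\ne0$, and so $j\ge1$.

Fact A gives a field $V$, tangent to the strata, with $V(z_a')=v$ and

$$\operatorname{Lip}V\le\kappa:=3C_0R/\sigma\le1/128.$$

The corresponding map $X$ satisfies $\|X(x_a)-s(J)\|\le(c_2+8)R/K\le R/8$. Using $\|s(J)\|\ge R/4$, then (9), then (12), we obtain

$$\frac{R^2}{32}\le s(J)^TX(x_a)\le\kappa\, e(J)+2\kappa W(J)\le2\kappa\Big(\sum_Jw_ke_k+R^2\Big).$$

Hence $R^2\le128\kappa\sum_Jw_ke_k$. On $J$ we have $R\le\sigma_{j-1}(k)\le2\sigma$, so $\omega_k(R)\ge R/(2\sigma)=\kappa/(6C_0)$. Thus (13) holds if $c_*\ge768C_0$.

The choice $c_*=4K^3$ covers all three cases. □

For the rest of this subsection, the sequence also satisfies (3). Put

$$h(I)=\max_{k\in I}f_k-\min_{k\in I}f_k+\nu.$$

By (3), every step of $I$ satisfies $\delta\alpha_k\|g_k\|^2\le h(I)$. Taking $c=f_a$ gives $e(I)\le(1+1/\delta)h(I)A(I)$. Lemma 3.2 therefore provides a constant $C_1$ such that

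$$d(I)^2\le C_1h(I)A(I), \tag{14}$$

and, if $I$ has at least one step and $m\in I$,

$$\Big|\frac1{A(I)}\sum_I\alpha_kg_k^TX(x_k)-\bar g(I)^TX(x_m)\Big|\le C_1(\operatorname{Lip}X)\,h(I). \tag{15}$$

We next construct fields to insert in (15). Along them, $f$ increases at nearly unit rate close to a chosen level.

**Lemma 3.3:** *There is a constant $C_2\ge1$ with the following property. Let $\ell(c)=y+cu$ with $y,u\in\mathbb R^n$, and let $\zeta>0$. Then there is a nonempty set $E\subset\mathbb R$ of at most $C_2$ points such that each $c\in f(B)\setminus E$ admits a map $X:B\to\mathbb R^n$ with*

$$\operatorname{Lip}X\le\kappa,\qquad|g^TX(x)-1|\le\kappa\big(|f(x)-c|+\zeta\big),\qquad\|X(x)-u\|\le\kappa\big(\|x-\ell(c)\|+\zeta\big)$$

*for all $x\in B$ and $g\in\partial f(x)$, where $\kappa=C_2/\operatorname{dist}(c,E)$.*

***Proof:*** For $x\in\bar B$ and $c\in f(\bar B)$, put

$$z(x,c)=\big(\beta(x-\ell(c)),\ \beta\theta(f(x)-c),\ c\big)\in\mathbb R^n\times\mathbb R\times\mathbb R.$$

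Choose $\theta>0$ so that $\theta f$ is 1-Lipschitz on $\bar B$ and $\theta|f(x)-c|\le\zeta$ for all such $x,c$. Then choose $\beta>0$ so that $\beta\|u\|\le1$ and $\|z(x,c)-(0,0,c)\|\le\zeta$ for all such $x,c$.

Apply Fact A in a large cube to three sets: the image $\Gamma$ of $z$, the hyperplane on which the middle coordinate vanishes, and the last coordinate axis. Their complexity is bounded in terms of $n$ and $D$. Let $E$ be the set of last coordinates of the points of $Z_0$.

For $c\notin E$, the point $(0,0,c)$ lies on a one-dimensional stratum contained in the axis. Hence there is a field $V=(P,Q,S)$, tangent to the strata, with

$$V(0,0,c)=(0,0,1),\qquad\operatorname{Lip}V\le\kappa_0:=C_0/\operatorname{dist}(c,E).$$

Define $X(x)=P/\beta+Su$, where $P$, $Q$, $S$ are evaluated at $z(x,c)$. Then

$$\operatorname{Lip}X\le4\kappa_0,\qquad\|X(x)-u\|\le2\kappa_0\big(\|x-\ell(c)\|+\zeta\big).$$

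A curve in $\Gamma$ through $z(x,c)$ with velocity $V$ has the form $z(x(t),c(t))$. Here $x(t)$ has velocity $X(x)$, and $f(x(t))$ has derivative $Q/(\beta\theta)+S$. By (6),

$$g^TX(x)=Q/(\beta\theta)+S\quad\text{for all }g\in\partial f(x).$$

Since $Q$ vanishes on the hyperplane, $|Q|\le\kappa_0\beta\theta|f(x)-c|$. Also $|S-1|\le\kappa_0\zeta$. The lemma follows with $C_2=4C_0$. □

Assume now that $\nu>0$. We call $I=[a,b]$ an *ascent* if

$$f_a=\min_{k\in I}f_k<f_b=\max_{k\in I}f_k,$$

and we call $H(I)=f_b-f_a$ its *height*. Two observations will be used.

**(a)** An interval $[a,b]$ with $f_b>f_a$ contains an ascent of height at least $f_b-f_a$. To see this, maximize $f_l-f_k$ over $a\le k<l\le b$.

**(b)** Let $[a,b]$ be an ascent, and let $[c',c'']\subseteq[f_a,f_b]$ have length at least $4\nu$. Then $[a,b]$ contains an ascent with values in $[c',c'']$ and height at least $(c''-c')/2$. Indeed, let $l$ be the first index with $f_l\ge c''$, and let $k$ be the last earlier index with $f_k\le c'$. No step raises $f$ by more than $\nu$, so (a) applies to $[k+1,l-1]$ and gives height at least $c''-c'-2\nu$.

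**Lemma 3.4:** *There is a constant $\gamma\in(0,1)$ with the following property. Let $I$ be an ascent of height $H\ge\nu/\gamma$. Suppose that $\|x_k-\ell(f_k)\|\le w$ on $I$, for an affine map $\ell$ and some $w>0$. Then there are an ascent $J\subseteq I$ of height at least $\gamma H$ and vectors $X_m$, $m\in J$, such that*

$$\|X_m\|\le\frac{3w}{\gamma H},\qquad\frac12\le\bar g(J')^TX_m\le\frac32 \tag{16}$$

*for every interval $J'\subseteq J$ that contains $m$ and has at least one step.*

***Proof:*** Write $\ell(c)=y+cu$ and apply Lemma 3.3 with $\zeta=\min\{w,\nu\}$. Between the two end values of $I$ there is a level $c$ at distance at least $H/(2C_2+2)$ from both of them and from $E$. Its field $X$ has $\kappa\le C_3/H$, where $C_3=C_2(2C_2+2)$. Define $\gamma$ by

$$(3+5C_1)C_3\gamma=1/2.$$

By (b), there is an ascent $J\subseteq I$ with $H(J)\ge2\gamma H$ on which $|f_k-c|\le2\gamma H$. Put $X_m=X(x_m)$. On $J$ we have $|g_k^TX(x_k)-1|\le3C_3\gamma$, and each $J'\subseteq J$ has $h(J')\le5\gamma H$. The second part of (16) now follows from (15).

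Since $\|x_m-\ell(c)\|\le w+2\gamma H\|u\|$ and $C_3\gamma\le1/6$, Lemma 3.3 also gives

$$\|X_m-u\|\le\frac{w}{3\gamma H}+\frac{\|u\|}3. \tag{17}$$

The hypothesis on $\ell$ gives $\|s(J)/H(J)-u\|\le w/(\gamma H)$.

Suppose that $\|u\|>2w/(\gamma H)$. Then $X_m$ and $s(J)/H(J)$ both lie within $\|u\|/2$ of $u$, so $s(J)^TX_m>0$. This contradicts $\bar g(J)^TX_m\ge1/2$. Hence $\|u\|\le2w/(\gamma H)$, and (17) gives the first part of (16). □

The next lemma finds a nearly straight ascent by comparing the lengths of inscribed polygons, a standard device in quantitative rectifiability (cf. [26]).

**Lemma 3.5:** *For each $\eta>0$ there is $K=K(\eta,C_1)\ge1$ with the following property. Every ascent $J$ with $H(J)\ge K\nu$ contains an ascent $I$ with $H(I)\ge H(J)/K$ such that, for some affine map $\ell$,*

$$\|x_k-\ell(f_k)\|\le\eta H(I)\sqrt{A(J)/H(J)}\quad\text{for all }k\in I.$$

***Proof:*** We use only (14) and $f_{k+1}\le f_k+\nu$. Both are preserved if we divide the function values and $\nu$ by $H(J)$, the stepsizes by $A(J)$, and the iterates by $\sqrt{A(J)H(J)}$. We may thus assume that $J=[a,b]$ has $f_a=0$, $f_b=1$ and $A(J)=1$, and that $\nu\le1/K$. We take $K=q^N$, with integers $q\ge2$ and $N\ge1$ fixed below.

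If some ascent $I\subseteq J$ of height at least $1/K$ has $d(I)\le\eta H(I)$, a constant $\ell$ suffices. Otherwise, (14) gives $H(I)\le\Lambda A(I)$ for all such ascents, where $\Lambda=2C_1/\eta^2$. By (a),

$$f_l-f_k\le\Lambda A([k,l])+1/K\quad\text{for }a\le k\le l\le b. \tag{18}$$

For $c\in[0,1]$, let $T(c)$ be the first index in $J$ with $f_k\ge c$, and put $t(c)=A([a,T(c)])$. Then $c\le f_{T(c)}\le c+\nu$. For $c<c'$, the largest value on $I=[T(c),T(c')]$ occurs at the right end. So (18) gives $h(I)\le\Lambda A(I)+2/K$, while (14) gives $d(I)\le h(I)+C_1A(I)$. With $\Lambda_1=2\Lambda+C_1+4$, we obtain

$$h(I)+d(I)\le\Lambda_1\big(t(c')-t(c)+1/K\big). \tag{19}$$

Let $\Phi(c)=(c,t(c),x_{T(c)})$. For $0\le i\le N$, let $L_i$ be the length of the polygon through the values of $\Phi$ at the multiples of $q^{-i}$. By the triangle inequality and (19),

$$L_0\le L_1\le\dots\le L_N\le U:=2+2\Lambda_1.$$

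Choose $i<N$ with $L_{i+1}-L_i\le U/N$, and put $\beta=q^{-i}$. By Markov's inequality, there is a grid cell $[c_0,c_0+\beta]$ over which the finer polygon has length at most $3U\beta$ and exceeds its chord by at most $3U\beta/N$.

The $q+1$ vertices over this cell lie in an ellipsoid whose foci are the ends of the chord. They are therefore within $3U\beta/\sqrt N$ of the line through those ends. Parametrize this line by its first coordinate, as $\Psi(c)=(c,\tilde t(c),\ell(c))$. Then $\|\Psi'\|\le3U$, and at each of the $q+1$ grid levels

$$\|\Phi(c)-\Psi(c)\|\le(1+3U)\,3U\beta/\sqrt N\le\beta/q,$$

provided that $N$ is large enough in terms of $q$ and $U$.

It follows that $t$ increases by at most $(3U+2)\beta/q$ between consecutive grid levels $c$ and $c+\beta/q$. Also $1/K\le\beta/q$. For $T(c)\le k\le T(c+\beta/q)$, inequality (19) thus bounds both $\|x_k-x_{T(c)}\|$ and $|f_k-c|$ by $\Lambda_1(3U+3)\beta/q$. Hence, on all of $[T(c_0),T(c_0+\beta)]$,

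$$\|x_k-\ell(f_k)\|\le\big(1+(1+3U)\Lambda_1(3U+3)\big)\,\beta/q.$$

Fix $q$ so that the right side is at most $\eta\beta/2$, and then fix $N$. By (a), this interval contains an ascent of height at least $\beta-\nu\ge\beta/2\ge1/K$. That ascent has the required property. □

***Proof of Theorem 3.1:*** We first show that there is a constant $C_4$ such that

$$f_l\le f_k+C_4\nu\quad\text{for }a\le k\le l\le b. \tag{20}$$

This is clear for $\nu=0$, so let $\nu>0$. Fix $\eta\in(0,1/2)$ with

$$(n+1)!\,(3/2)^n\,\eta<2^{-(n+1)}.$$

By (14), an ascent $J$ of height at least $\nu$ has $\|\bar g(J)\|\le\sqrt{2C_1H(J)/A(J)}$. Apply Lemma 3.5 with $\eta\gamma/(3\sqrt{2C_1})$ in place of $\eta$, and then apply Lemma 3.4. We obtain a constant $K\ge1$ with the following property. Every ascent $J$ with $H(J)\ge K\nu$ contains an ascent $J^+$ with $H(J^+)\ge H(J)/K$, and there are vectors $X_m$, $m\in J^+$, such that

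$$\|X_m\|\,\|\bar g(J)\|\le\eta,\qquad\tfrac12\le\bar g(J')^TX_m\le\tfrac32 \tag{21}$$

for every $J'\subseteq J^+$ that contains $m$ and has at least one step.

Suppose that there is an ascent $J_0$ of height at least $K^{n+1}\nu$. Define $J_i=J_{i-1}^+$ for $i=1,\dots,n+1$, and fix $m\in J_{n+1}$. Let $X^i$ be the vector $X_m$ obtained in passing from $J_{i-1}$ to $J_i$, and let $v_j=\bar g(J_j)$.

By (21), $\|X^i\|\|v_{i-1}\|\le\eta<1/2\le\|X^i\|\|v_i\|$. So the norms $\|v_j\|$ increase with $j$, and

$$\tfrac12\le v_j^TX^i\le\tfrac32\quad(j\ge i),\qquad|v_j^TX^i|\le\eta\quad(j<i).$$

Consider the determinant of the matrix $(v_j^TX^i)_{i,j=1}^{n+1}$. The diagonal term is at least $2^{-(n+1)}$. Every other term contains an entry below the diagonal, so its absolute value is at most $(3/2)^n\eta$. The determinant is therefore positive. But the vectors lie in $\mathbb R^n$, so the matrix has rank at most $n$. This contradiction and (a) prove (20) with $C_4=K^{n+1}$.

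By (20), all values on $I=[a,b]$ lie between $f_b-C_4\nu$ and $f_a+C_4\nu$. With (14), this gives

$$\frac{d(I)^2}{C_1A(I)}\le h(I)\le f_a-f_b+(2C_4+1)\nu.$$

Hence (4) holds with $C=\max\{C_1,2C_4+1\}$. □

### 3.3. Global convergence and complexity

From now on, $C'=C+1$, where $C$ is the constant of Theorem 3.1. The following lemma says that a lack of progress certifies stationarity.

**Lemma 3.6:** *Assume* (H1). *Let $\tau>0$, and let $b$ be the first index with $A([a,b])\ge\tau$. If* (2) *and* (3) *hold for $a\le k<b$ and $f_b\ge f_a-\nu$, then $x_a$ is $\big(C'\sqrt{\nu\tau},\,C'\sqrt{\nu/\tau}\big)$-stationary.*

***Proof:*** By (3), $f_{b-1}\ge f_a-2\nu$. If $b-1>a$, Theorem 3.1 gives $d([a,b-1])^2\le C(C+2)\nu\tau$, and this bound is trivial if $b-1=a$. So $g_a,\dots,g_{b-1}$ are taken within $C'\sqrt{\nu\tau}$ of $x_a$. On $[a,b]$, the theorem gives

$$\|\bar g([a,b])\|^2\le C(C+1)\nu/A([a,b])\le C'^2\nu/\tau. \qquad\square$$

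**Theorem 3.7:** *Assume* (H1) *and* (H2). *Let an infinite sequence satisfy* (2) *and* (3), *with $\nu$ replaced by tolerances $\nu_k\to0$. Then $f_k$ converges. If also $\sum_k\alpha_k=\infty$, every accumulation point $x_*$ satisfies $0\in\partial f(x_*)$.*

***Proof:*** Theorem 3.1 gives $\limsup_bf_b\le f_a+C\sup_{k\ge a}\nu_k$ for every $a$. Taking the lower limit in $a$ shows that $f_k$ converges.

Now apply Lemma 3.6 with $\tau=1$ and $\nu=\sup_{k\ge a}\max\{\nu_k,|f_k-f_a|\}$. It shows that $x_a$ is $(\varepsilon_a,\varepsilon_a)$-stationary with $\varepsilon_a\to0$. The conclusion follows because $\partial f$ is upper semicontinuous with compact convex values. □

Theorem 3.7 requires neither summable tolerances nor bounded iterates. We now turn to Algorithm 1.

**Theorem 3.8:** *Assume* (H1) *and* (H2). *Given $r,\varepsilon>0$, run Algorithm* 1 *with $\nu=r\varepsilon$ and $\tau=r/\varepsilon$. Suppose that all subgradients on $\{f\le f_0+C'\nu\}$ have norm at most $G$. Then the algorithm returns a $(C'r,C'\varepsilon)$-stationary point after at most*

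$$\Big(1+\frac{(M+1)\Delta}{r\varepsilon}\Big)\Big(1+\frac{r}{\varepsilon\lambda_{\min}}+\frac{2G^2}{\rho\,\varepsilon^2}\Big) \tag{22}$$

*iterations.*

***Proof:*** Each new entry of the list is at least $\nu$ below one of the preceding $M+1$ entries. By induction, the $i$th new entry is at most $f_0-i\nu/(M+1)$. Hence at most $(M+1)\Delta/\nu$ entries are appended.

Consider a step whose value is not stored. Then $f_{k+1}>\hat f_k-\nu$, so (5) implies (3). Since $f_a$ is the last entry of the list, we also have $f_{k+1}>f_a-\nu$. If the algorithm stops, Lemma 3.6 therefore shows that $x_a$ is $(C'r,C'\varepsilon)$-stationary.

Stored values are at most $f_0$, so Theorem 3.1 gives $f_k\le f_0+C\nu$ for all $k$. Thus the function $\alpha\mapsto f(x_k-\alpha g_k)$ has slope at most $G^2$ until it reaches $f_k+\nu$. For $\alpha\le\nu/(2G^2)$ it follows that

$$f(x_k-\alpha g_k)\le f_k+\alpha G^2\le f_k+\nu-\delta\alpha\|g_k\|^2.$$

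Consequently $\alpha_k\ge\underline\alpha:=\min\{\lambda_{\min},\rho\nu/(2G^2)\}$. Within $1+\tau/\underline\alpha$ iterations of each entry, the algorithm either appends another entry or stops. Multiplying the two counts gives (22). □

The second factor in (22) bounds the number of iterations for which the list stays unchanged. It is governed by the gradient norm and not by $L$, in agreement with the heuristic of [5]. Each iteration uses at most $1+\log_{1/\rho}(\lambda_{\max}/\underline\alpha)$ function evaluations.

**Corollary 3.9:** *Assume* (H1) *and* (H2). *Run* (2) *with the constant stepsize $\alpha=r\varepsilon/(2G^2)$, and suppose that $f$ is $G$-Lipschitz on an open convex set containing the iterates. Then one of the first*

$$\Big(1+\frac{\Delta}{r\varepsilon}\Big)\Big(1+\frac{2G^2}{\varepsilon^2}\Big)$$

*iterates is $(C'r,C'\varepsilon)$-stationary, where $C'$ depends only on $n$ and $D$.*

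***Proof:*** Every step satisfies (3) with $\delta=1$ and $\nu=r\varepsilon$. Divide the iterations into blocks of length $\lceil2G^2/\varepsilon^2\rceil$. One of the first $\lfloor\Delta/\nu\rfloor+1$ blocks lowers $f$ by at most $\nu$. Apply Lemma 3.6 to that block with $\tau=r/\varepsilon$. □

**Remark 3.10:** The stationarity measure of [16] differs from ours, but Corollary 3.9 also improves the best-iterate bound in that measure. As in [16], suppose that the iterates stay in a compact semialgebraic set. By [16, Theorem 1], this set has a stratification for which

$$\|P_yg-\nabla_{\mathcal X}f(y)\|\le L_2\|x-y\|/\min\{1,\sigma(y)\}$$

whenever $g\in\partial f(x)$ and $y$ lies on a stratum $\mathcal X$. Here $L_2$ is a constant, $P_y$ is the projection onto the tangent space, and $\sigma(y)$ is the distance to the strata of lower dimension.

Number the occurring dimensions $0,\dots,R$ in increasing order. Let $x_a$ be the point given by Corollary 3.9 for $\varepsilon\le1/2$ and $r=\varepsilon^{R+1}$. Take the least $i$ such that $x_a$ is within $\varepsilon^{i+1}$ of a point $y$ on a stratum with number $i$. Then $\min\{1,\sigma(y)\}\ge\varepsilon^i/2$. Averaging the displayed inequality over the block gives $\|\nabla_{\mathcal X}f(y)\|=O(\varepsilon)$. This takes $O(\varepsilon^{-(R+4)})$ iterations, compared with $O(\varepsilon^{-(3R+8)})$ in [16].

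## 4. Examples

Two explicit computations show what cannot be improved in Theorem 3.1.

**Example 4.1 (dependence on the complexity).** The function $f(x)=x-\pi^{-1}\sin(2\pi x)$ is analytic and Lipschitz. It satisfies $f(k)=k$ and $f'(k)=-1$ at every integer $k$. Unit stepsizes from $x_0=0$ give $x_k=f_k=k$, and (3) holds with $\nu=2$. So tolerances can accumulate without bound when $f$ is not semialgebraic.

Hermite interpolation reproduces the first $N$ steps with a polynomial of degree at most $2N+1$. Hence $C$ must grow at least linearly in $D$, even for $n=1$.

**Example 4.2 (all terms of (4) can have the same order).** Let $f(y,z)=y|z|$ and $0<\beta<1$. Put $\alpha=2\beta/(1+\beta^2)$ and $q=(1-\beta^2)/(1+\beta^2)$. Substitution shows that

$$(y_k,z_k)=q^k\big(1,(-1)^k\beta\big)$$

satisfies (2) with the constant stepsize $\alpha$. It also satisfies (3) with $\nu=2\beta$. For $N=\lceil\beta^{-2}\rceil$, we have $d([0,N])\ge1-q^N\ge1/2$ and $A([0,N])\le4/\beta$. Therefore

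$$f_0-f_N\le\frac\nu2,\qquad\frac{d([0,N])^2}{A([0,N])}\ge\frac{\nu}{32}.$$

Thus the bound on the diameter given by (4) is attained, up to a constant factor, on arbitrarily long runs for one fixed function.

## 5. Conclusions

On a locally Lipschitz semialgebraic function, subgradient steps that each violate the Armijo condition by at most $\nu$ can raise the objective by only a bounded multiple of $\nu$. The multiple depends on the dimension, the algebraic complexity and the Armijo parameter, but not on the conditioning. For functions that are bounded below and have bounded subgradients, this gives complexity bounds with universal exponents, both for a GBB method with a tolerance and for the plain subgradient method.

The constant comes from Lipschitz stratification. It is not explicit and may be very large. The iteration bound (22) requires a positive tolerance, so it does not apply to the unmodified method of [5]. We do not claim that (22) is optimal, and we have not tested Algorithm 1 numerically.
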